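# IO-Prox: Acceleration from a Logarithmic Buffer of Inputs and Output Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a linear layer is cheap to store as an input and an output gradient. Momentum is a sum of many gradients and in general has no such small factorization. IO-Adam therefore suggests replacing momentum by a buffer of factored gradients. We ask how large such a buffer must be to give acceleration, when it holds only unmodified gradients and the weights are the only other vector in memory. We show that a logarithmic size suffices. For every δ > 0, a method with predetermined coefficients and O_δ(log T) stored gradients reaches error O(T^(−2+δ)) on smooth convex functions. With O_δ(T^δ) stored gradients it reaches the optimal rate O_δ(T^(−2)). Without a buffer, the best exponent for predetermined stepsizes is 1.2716. On nonconvex functions with Lipschitz Hessian, a logarithmic buffer finds an approximate second-order stationary point with Õ(ε^(−7/4−δ)) gradients. The method nests implicit steps, each of which ends with its whole displacement recorded in one gradient.

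## 1. Introduction

Momentum improves the rate of gradient descent on smooth convex functions from $1/T$ to $1/T^2$ (Nesterov, 1983). On nonconvex functions with Lipschitz Hessian, it lowers the cost of finding a stationary point from $\epsilon^{-2}$ to about $\epsilon^{-7/4}$ (Carmon et al., 2018; Jin et al., 2018). Both gains use additional vectors as large as the model.

Chen, Huo and Yan (2026) design IO-Adam around the identity $\nabla_W\mathcal L=(\nabla_Y\mathcal L)X^\top$. For an $n\times m$ layer and batch size $bs$, the two factors occupy $bs(m+n)$ numbers. Their Section 3.3 proposes keeping the factors of the last $b$ gradients in place of the first moment, and gives no convergence guarantee for this buffer.

The proposal leads to an unusual way of counting memory. A gradient takes one slot, while a sum of a hundred gradients takes a hundred. In this accounting, $T$ steps of Nesterov's method need $T$ slots. **Can a few slots give acceleration?**

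They can, provided that we choose where to evaluate gradients and which ones to keep. If $x=y-\Lambda\nabla f(x)$, then the single gradient $\nabla f(x)$ records the displacement from $y$ to $x$, however many steps were needed to find $x$. The other gradients used on the way can be erased. We compute long implicit steps from shorter ones, so only the unfinished steps occupy the buffer.

The difficulty is that every erasure loses a little information about the starting point, and no copy of that point exists. We prove that acceleration tolerates this drift. We then schedule the accuracies so that each level of nesting loses only a constant factor in time. **Our results are as follows.**

- An implicit step of length $\Lambda$ on an $L$-smooth function costs $O((\Lambda L)^{1/2+\delta})$ gradients and $O_\delta(\log \Lambda L)$ slots, under weak convexity (Theorem 3.1).
- On convex functions this gives Nesterov's exponent up to $\delta$ with $O_\delta(\log T)$ slots, and Nesterov's rate itself with $O_\delta(T^\delta)$ slots (Theorem 3.2).
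- On nonconvex functions it gives the exponent $7/4$ up to $\delta$ with logarithmically many slots (Theorem 3.3).

## 2. Related Works

**Acceleration without Momentum.** Chebyshev stepsizes accelerate gradient descent on quadratics (Young, 1953). On general smooth convex functions, the silver schedule has exponent $\log_2(1+\sqrt2)\approx1.2716$ (Altschuler & Parrilo, 2025). This exponent is optimal for predetermined stepsizes (Ye & Liu, 2026), even when they may be negative (Jeong & Hong, 2026). Adaptive stepsizes have since reached the exponent 1.275, and randomized schedules improve on that (arXiv:2612.38130; arXiv:2612.42935). All these methods use one slot. With a window of $b$ gradients, Repnikov et al. (2020) enlarge the stability interval on linear problems by a factor $b$. Table 1 gives a comparison.

*Table 1.* Error on smooth convex functions after $T$ gradients, omitting constants that depend on $\delta$.

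| Method | State besides the weights | Error |
|---|---|---|
| Best predetermined stepsizes | 1 slot | $T^{-1.2716}$ |
| Nesterov | a dense vector, or $T$ slots | $T^{-2}$ |
| IO-Prox | $\log T$ slots | $T^{-2+\delta}$ |
| IO-Prox | $\log^2T$ slots | $T^{-2+o(1)}$ |
| IO-Prox | $T^\delta$ slots | $T^{-2}$ |

**Inexact Proximal Methods.** Our error criterion comes from Solodov and Svaiter (1999). Our inner loop adapts the accelerated proximal methods of Güler (1992) and Monteiro and Svaiter (2013). Warm starts are used in a similar way by Catalyst (Lin et al., 2015) and RECAPP (Carmon et al., 2022). These methods store their proximal centers as dense vectors. The form of our time–memory tradeoff recalls reversible simulation (Bennett, 1989).

**Negative Curvature.** Section 3.3.2 follows Carmon et al. (2018) in alternating negative-curvature steps with almost-convex minimization. Finding curvature from gradient differences is due to Xu et al. (2018) and Allen-Zhu and Li (2018). Perturbed gradient descent, which has no momentum, needs $\tilde O(\epsilon^{-2})$ gradients in the analysis of Jin et al. (2017).

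## 3. Accelerating with Stored Inputs and Output Gradients

### 3.1. Preliminaries

Collect all weights in $x\in\mathbb R^D$. A **$b$-slot method** holds $x$, some scalars, and at most $b$ gradients exactly as they were evaluated. It has three operations:

- evaluate the gradient at $x$ into a free slot;
- add a linear combination of slots to $x$;
- erase a slot.

The method has *fixed coefficients* if its operations and coefficients are chosen in advance. Gradients and arithmetic are exact throughout.

Let $\mathcal F(L,\sigma)$ be the class of functions $f$ with $L$-Lipschitz gradient for which $f+\frac\sigma2\|\cdot\|^2$ is convex. A **$(\Lambda,\eta)$-step** from $y$ ends at a point $x$, with $\nabla f(x)$ available in the buffer, such that

$$\|x-y+\Lambda\nabla f(x)\|\le\eta\Lambda\|\nabla f(x)\|.\tag{1}$$

If $c$ is a combination of occupied slots, any slot method can be run on the *tilted* function $f-\langle c,\cdot\rangle$. We keep those slots, store the untilted gradients, and subtract $c$ through the coefficients. Tilting preserves $\mathcal F(L,\sigma)$.

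### 3.2. The Nested Implicit Step

Fix an integer $k\ge1$, which trades memory for time, and put $\Lambda_i=4^i/(4L)$. In the algorithms below, $a$ and $v$ are lists of coefficients over the slots and are never formed as vectors. The point $x+a$ is our record of where the step began, and $v$ is a short-lived momentum. Each call of Step has its own $a$ and $v$.

**Algorithm 1** IO-Prox: Step$(f,i,s)$

1. If $i=0$, set $g_{-1}=0$ and $g_0=\nabla f(x)$. For $t=0,\dots,s-1$, update $x\leftarrow x+\Lambda_0(g_{t-1}-g_t)$, erase $g_{t-1}$, and evaluate $g_{t+1}=\nabla f(x)$. Go to line 5.
2. Set $a=0$ and $\ell=\max(i-k,0)$.
3. For $q=s+9,s+8,\dots,14$, run Epoch$(\ell,\ q,\ 32\cdot2^{i-\ell})$. ▷ Long epochs.
4. Run Epoch$(i-1,14,1)$. ▷ Final epoch.
5. Erase all slots filled by this call, except the gradient at the final point.

**Algorithm 2** Epoch$(\ell,q,N)$, inside Step$(f,i,s)$

Set $v=0$, $\Lambda=\Lambda_i$ and $\lambda=\Lambda_\ell$. For $t=1,\dots,N$:

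1. With $\tau=2/(t+1)$, update $x\leftarrow x+\tau v$, then $a\leftarrow a-\tau v$, then $v\leftarrow(1-\tau)v$.
2. Run Step$(f-\langle a/\Lambda,\cdot\rangle,\ \ell,\ q)$, and let $\gamma=\nabla f(x)-a/\Lambda$.
3. Update $a\leftarrow a+\lambda\gamma$ and $v\leftarrow v+(1-t/2)\lambda\gamma$.

The tilt makes the inner steps shrink as the outer step converges. Later epochs therefore need less relative accuracy. As an outer call fills the buffer, its inner calls use fewer slots and less time.

**Theorem 3.1 (Implicit Step).** *Let $i\ge0$ and $s\ge14$ be integers, let $d=\lceil i/k\rceil$, and let $f\in\mathcal F(L,\sigma)$ with $\sigma\Lambda_i\le1/2$. From any point $y$, Step$(f,i,s)$ performs a $(\Lambda_i,2^{-s})$-step with fixed coefficients. It uses at most*

$$2^{\,s+i+16d}\ \text{ gradients}\qquad\text{and}\qquad 2^{k+5}(s+10i)\ \text{ slots}.$$

*Every point it visits is within $4\cdot16^d\Lambda_i\|\nabla f(y)\|$ of $y$.*

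The proof is in Appendix A.

### 3.3. Convergence Analysis

#### 3.3.1. Convex and Weakly Convex Functions

**Theorem 3.2 (Acceleration).** *There is an absolute constant $C$ such that the following hold for every $k\ge1$ and every $f$ with $L$-Lipschitz gradient.*

*(a) Let $f$ be convex, with a minimizer within distance $R$ of the start. For each $T\ge2$, a fixed-coefficient method with at most $T$ gradients and $C2^k\log T$ slots ends at a point $x$ with*

$$f(x)-\min f\le CLR^2\,T^{-2+32/k},\qquad\|\nabla f(x)\|\le CLR\,T^{-2+32/k}.$$

*(b) Let $f$ be $\mu$-strongly convex and $\kappa=L/\mu$. Then $C\kappa^{1/2+8/k}$ gradients and $C2^k\log(2\kappa)$ slots suffice to halve the distance to the minimizer.*

*(c) Let $f\in\mathcal F(L,\sigma)$ with $\kappa=L/\sigma\ge1$ and $f(x_0)-\inf f\le\Delta$. Then $C(1+\sigma\Delta/\epsilon^2)\kappa^{1/2+8/k}$ gradients and $C2^k\log(2\kappa)$ slots suffice to reach $\|\nabla f(x)\|\le\epsilon$.*

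The proof is in Appendix B. The last three rows of Table 1 follow from (a) by taking $k=\lceil32/\delta\rceil$, $k=\lceil\log_2\log_2T\rceil$ and $k=\lceil\frac\delta2\log_2T\rceil$. In the last case $T^{32/k}\le2^{64/\delta}$. That rate matches the classical dimension-free $\Omega(LR^2/T^2)$ lower bound, which allows unlimited memory.

#### 3.3.2. Nonconvex Functions

We now let the method compute inner products of slots, which can be done in factored form. It may also add random noise to $x$ one entry at a time. Neither operation needs another vector.

**Theorem 3.3 (Second-Order Stationarity).** *Let $f$ have $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian, with $f(x_0)-\inf f\le\Delta$. Let $\delta,p\in(0,1)$ and $0<\epsilon\le L^2/\rho$, and put*

$$\kappa=L/\sqrt{\rho\epsilon},\qquad Z=1+\Delta\rho^{1/2}\epsilon^{-3/2}.$$

*A method with $O_\delta(\log2\kappa)$ slots and*

$$O_\delta\big(Z\,\kappa^{1/2+\delta}\log(2D\kappa Z/p)\big)$$

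*gradients ends, with probability at least $1-p$, at a point with $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.*

The proof is in Appendix C. Up to the factor $\kappa^\delta$ and logarithms, the leading term is $\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$. This is the bound obtained with dense momentum by Carmon et al. (2018) and Jin et al. (2018).

### 3.4. The Buffer Compared with Dense Momentum

For a loss on a fixed batch, a logarithmic buffer occupies $O_\delta(bs(m+n)\log\kappa)$ numbers per layer, together with polylogarithmically many shared scalars. Dense momentum occupies $mn$.

**Remark.** This saving matters in the nonconvex case. For convex $f$, the closure of the range of $\nabla f$ is convex, since it is the closure of the domain of the conjugate. If a layer's gradient always has rank at most $bs$, the minors of order $bs+1$ vanish on this convex set, and hence on its span. Momentum then has low rank too, and could be refactored directly.

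Without convexity this fails. Let $\psi$ be a smooth bump supported in $(-1,1)$ with $\psi(0)=1$, and let $f(W)=\sum_{j=2}^n\psi(W_{11}-j)\sin W_{jj}$. This function satisfies the hypotheses of Theorem 3.3. Its gradients have rank at most 3, and their sums reach rank $n-1$.

## 4. Conclusion

A logarithmic buffer of unmodified gradients recovers the accelerated exponents up to any $\delta>0$, with or without convexity. The results are asymptotic. Our constants are far too large for practical use, and the analysis does not cover mini-batch noise. We prove no lower bound on the buffer, and leave open whether $o(\log T)$ slots can give the exponent $2-\delta$ on smooth convex functions.

## References

- Allen-Zhu & Li (2018). Neon2: Finding local minima via first-order oracles. NeurIPS.
- Altschuler & Parrilo (2025). Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Math. Program.
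- Bennett (1989). Time/space trade-offs for reversible computation. SIAM J. Comput.
- Carmon, Duchi, Hinder & Sidford (2018). Accelerated methods for nonconvex optimization. SIAM J. Optim.
- Carmon, Jambulapati, Jin & Sidford (2022). RECAPP. arXiv:2206.08627.
- Chen, Huo & Yan (2026). IO-Adam: Rethinking memory-efficient adaptive optimizers from gradient computation. ICML.
- Güler (1992). New proximal point algorithms for convex minimization. SIAM J. Optim.
- Jeong & Hong (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
- Jin, Ge, Netrapalli, Kakade & Jordan (2017). How to escape saddle points efficiently. ICML.
- Jin, Netrapalli & Jordan (2018). Accelerated gradient descent escapes saddle points faster than gradient descent. COLT.
- Lin, Mairal & Harchaoui (2015). A universal catalyst for first-order optimization. NeurIPS.
- Monteiro & Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim.
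- Nesterov (1983). A method of solving a convex programming problem with convergence rate O(1/k²). Soviet Math. Dokl.
- Repnikov, Faleichik & Moysa (2020). Stabilized explicit Adams-type methods. arXiv:2012.06767.
- Solodov & Svaiter (1999). A hybrid projection-proximal point algorithm. J. Convex Anal.
- Xu, Jin & Yang (2018). First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS.
- Ye & Liu (2026). Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
- Young (1953). On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys.
- Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.
- On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.

## A. Proof for Theorem 3.1

Let $\sigma\Lambda\le1/2$. The function $P_y(x)=f(x)+\|x-y\|^2/(2\Lambda)$ is $\frac1{2\Lambda}$-strongly convex. Write $u(y)$ for its minimizer, so that $u(y)+\Lambda\nabla f(u(y))=y$. The map $x\mapsto x+\Lambda\nabla f(x)$ is $\frac12$-strongly monotone, and therefore

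$$\|x-u(y)\|\le2\|x-y+\Lambda\nabla f(x)\|,\qquad\|u(y)-u(y')\|\le2\|y-y'\|.\tag{2}$$

Within an epoch, let $x_t,y_t,z_t$ be the values of $x,\ x+a,\ x+v$ after iteration $t$. Let $w_t$ be the point where the $t$-th inner call starts. We call $R=\|x_0-u(y_0)\|$ the *radius* of the epoch. Likewise, the radius of a call of Step is the distance from its start to the endpoint of its exact implicit step.

**Lemma A.1.** *Suppose that every inner call of an epoch of radius $R$ performs a $(\lambda,\eta)$-step, with $\eta\le2^{-14}$. Then:*

1. *$\|y_N-y_0\|\le3\eta R$.*
2. *A long epoch ends with $\|x_N-u(y_N)\|\le R/4$.*
3. *The final epoch ends with $\|x_1-y_1+\Lambda\nabla f(x_1)\|\le6R$.*
4. *All $w_t$ and $x_t$ are within $9R$ of $x_0$, and every inner call has radius at most $3R$.*

*Proof.* Write $P=P_{y_0}$ and $u=u(y_0)$, and define

$$\nu=\Big(\frac1\lambda-\frac1\Lambda\Big)^{-1},\quad h_t=\frac{\lambda\gamma_t}\nu,\quad\alpha_t=\frac{\nu t}2,\quad A_t=\sum_{j\le t}\alpha_j=\frac{\nu t(t+1)}4,\quad\theta=\frac{A_N}\Lambda.$$

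Since $\lambda\le\Lambda/4$, we have $\lambda\le\nu\le4\lambda/3$. A long epoch has $N=32\sqrt{\Lambda/\lambda}\ge64$, so $256\le\theta\le400$. The final epoch has $\nu=\Lambda/3$ and $\theta=1/6$.

By (1), $x_t=w_t-\nu h_t+e_t$ with $\|e_t\|\le\eta\nu\|h_t\|$. The updates in Algorithm 2 give

$$A_tw_t=A_{t-1}x_{t-1}+\alpha_tz_{t-1},\qquad z_t=z_{t-1}-\alpha_th_t+e_t,\qquad y_t=y_{t-1}+e_t.$$

They also give $h_t=(1-\lambda/\Lambda)\gamma_t=\nabla f(x_t)+(x_t-y_t)/\Lambda$. Hence

$$\nabla P(x_t)=h_t+\xi_t,\qquad\xi_t=(y_t-y_0)/\Lambda.$$

Consider the potential

$$\Phi_t=2A_t\big(P(x_t)-P(u)\big)+\|z_t-u\|^2+\sum_{j\le t}\nu A_j\|h_j\|^2,$$

and put $M^2=\max_{0\le t\le N}\Phi_t$. We have $\Phi_0=R^2$ and $\|z_t-u\|\le M$. Since $\sum_t\nu/A_t\le4$, Cauchy–Schwarz gives $\sum_t\nu\|h_t\|\le2M$. It follows that

$$\sum_t\|e_t\|\le2\eta M,\qquad\sum_t\|x_t-w_t\|\le4M,\qquad\|\xi_t\|\le2\eta M/\Lambda.\tag{3}$$

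Apply convexity of $P$ at $x_t$, against $x_{t-1}$ with weight $A_{t-1}$ and against $u$ with weight $\alpha_t$. This gives

$$A_t\big(P(x_t)-P(u)\big)-A_{t-1}\big(P(x_{t-1})-P(u)\big)\le\big\langle h_t+\xi_t,\ A_t(x_t-w_t)+\alpha_t(z_{t-1}-u)\big\rangle.$$

Next, $\|z_t-u\|^2\le\|z_t-e_t-u\|^2+2\langle e_t,z_t-u\rangle$ and $\alpha_t^2\le\nu A_t$. Thus

$$\|z_t-u\|^2\le\|z_{t-1}-u\|^2-2\alpha_t\langle h_t,z_{t-1}-u\rangle+\nu A_t\|h_t\|^2+2M\|e_t\|.$$

Substitute both inequalities into $\Phi_t-\Phi_{t-1}$. The terms in $\|h_t\|^2$ and $\langle h_t,z_{t-1}-u\rangle$ cancel, leaving

$$\Phi_t-\Phi_{t-1}\le2A_t\langle h_t,e_t\rangle+2A_t\langle\xi_t,x_t-w_t\rangle+2\alpha_t\langle\xi_t,z_{t-1}-u\rangle+2M\|e_t\|.$$

By the definition of $M$ and (3), the absolute values of these four terms sum over $t$ to at most $2\eta M^2$, $16\eta\theta M^2$, $4\eta\theta M^2$ and $4\eta M^2$. Therefore

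$$M^2\le R^2+\eta(6+20\theta)M^2\le R^2+M^2/2,$$

so $M^2\le2R^2$. Since $A_t\ge\nu/2$, we also have $\nu\|h_t\|\le2R$ for every $t$.

Claim 1 now follows from (3).

For claim 2, strong convexity gives $\|x_N-u\|^2\le4\Lambda M^2/(2A_N)\le4R^2/\theta$. Together with (2) and claim 1, this yields $\|x_N-u(y_N)\|\le R/8+6\eta R\le R/4$.

For claim 3, the vector in question is $\Lambda h_1=3\nu h_1$.

For claim 4, recall that $w_t$ is a convex combination of $x_{t-1}$ and $z_{t-1}$. By induction, $w_t$ and $x_t$ are within $M+\sum_{j\le t}\|x_j-w_j\|\le5M$ of $u$, and hence within $9R$ of $x_0$. Applying (2) to the inner problem bounds its radius by $\|x_t-w_t\|+2\|e_t\|\le(1+3\eta)\nu\|h_t\|\le3R$. ∎

*Proof of Theorem 3.1.* The coefficients do not depend on $f$. Let $R=\|y-u(y)\|$. We argue by induction on $i$, simultaneously for all $s$ and $f$. For the last assertion we show that all visited points are within $2\cdot16^dR$ of $y$. This suffices, because $R\le2\Lambda_i\|\nabla f(y)\|$ by (2).

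**Base case.** For $i=0$, the iterates satisfy $x_{t+1}=y-\Lambda_0\nabla f(x_t)$. This map is a $\frac14$-contraction with fixed point $u(y)$, so they stay within $2R$ of $y$. The left side of (1) is $\|x_s-x_{s+1}\|\le4^{-s}\|x_1-x_0\|$, while

$$\Lambda_0\|\nabla f(x_s)\|=\|x_{s+1}-x_0\|\ge\tfrac23\|x_1-x_0\|.$$

So (1) holds with $\eta=2^{-s}$. The call uses $s+1\le2^s$ gradients and two slots.

Now let $i\ge1$. The index $\ell=\max(i-k,0)$ satisfies $\lceil\ell/k\rceil=d-1$. Number the long epochs $j=0,\dots,s-5$ and the final epoch $j=s-4$. By the induction hypothesis, Lemma A.1 applies to each of them, so epoch $j$ has radius at most $4^{-j}R$.

**Accuracy.** Long epoch $j$ has $\eta=2^{-s-9+j}$. Let $x$ be the final point and $E=\|x-y+\Lambda_i\nabla f(x)\|$. Claims 1 and 3 give

$$E\le\sum_{j\ge0}3\cdot2^{-s-9+j}4^{-j}R+7\cdot4^{-(s-4)}R\le\Big(\frac6{512}+\frac7{64}\Big)2^{-s}R\le\frac{2^{-s}R}4.$$

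By (2), $R\le\|y-x\|+2E\le\Lambda_i\|\nabla f(x)\|+3E$. Hence $R\le4\Lambda_i\|\nabla f(x)\|$, and (1) follows.

**Time.** The long epochs use at most

$$2^{5+i-\ell}\sum_{q=14}^{s+9}2^{\,q+\ell+16(d-1)}\le2^{\,s+i+16d-1}$$

gradients. The final epoch uses at most $2^{14+(i-1)+16d}$, which is no larger.

**Slots.** Each finished inner call leaves one slot. During long epoch $j$, the total is therefore at most

$$2^{k+5}\big[(j+1)+(s+9-j)+10(i-1)\big]=2^{k+5}(s+10i).$$

During the final epoch it is at most $2^{k+5}[(s-4)+14+10(i-1)]$, which is the same number.

**Location.** By claim 4, every inner call starts within $9R\sum_j4^{-j}\le12R$ of $y$. A call in a long epoch moves at most $3R\cdot2\cdot16^{d-1}$ further. The final call moves at most $3\cdot4^{-10}R\cdot2\cdot16^d$ further. Since $d\ge1$, both totals are at most $2\cdot16^dR$. ∎

## B. Proof for Theorem 3.2

We use $s=14$, so $\eta=2^{-14}$. One step then costs at most

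$$2^{30}(4L\Lambda_i)^{1/2+8/k}\tag{4}$$

gradients. Consider a step of length $\Lambda$ from $y$ to $x$, and put $g=\nabla f(x)$.

**(a)** Let $x^*$ be a minimizer with $\|y-x^*\|\le R$. Convexity and (1) give

$$0\le f(x)-f(x^*)\le\langle g,y-x^*\rangle+\langle g,x-y\rangle\le R\|g\|-\tfrac\Lambda2\|g\|^2.$$

Hence $f(x)-f(x^*)\le R^2/(2\Lambda)$ and $\|g\|\le2R/\Lambda$.

If $T\ge2^{30}$, take one step with $i=\lfloor\frac k{k+16}(\log_2T-30)\rfloor$. It costs at most $T$ gradients by (4), and $L\Lambda_i\ge2^{-64}T^{2-32/k}$. If $T<2^{30}$, the starting point already satisfies both bounds for large $C$.

**(b)** Take the least $i$ with $\Lambda_i\ge4/\mu$. Then $\|x-x^*\|\le\|g\|/\mu\le\|y-x^*\|/2$, and (4) bounds the cost.

**(c)** Whenever $\sigma\Lambda\le1/2$, weak convexity and (1) give

$$f(y)-f(x)\ge\langle g,y-x\rangle-\tfrac\sigma2\|y-x\|^2\ge\Big(1-\eta-\tfrac{(1+\eta)^2}4\Big)\Lambda\|g\|^2\ge\tfrac\Lambda2\|g\|^2.\tag{5}$$

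Take the largest $i$ with $\sigma\Lambda_i\le1/2$, so that $\Lambda_i>1/(8\sigma)$. Repeat the step until $\|g\|\le\epsilon$, clearing the buffer between steps. By (5), this takes at most $1+16\sigma\Delta/\epsilon^2$ steps. ∎

## C. Proof for Theorem 3.3

Set $k=\lceil13/\delta\rceil$ and $s=14$. Build the steps for smoothness $2L$, so that now $\Lambda_i=4^i/(8L)$. Let $I$ be the least index with $\Lambda_I\ge(\rho\epsilon)^{-1/2}$. Then $I\ge2$ and $4^I<32\kappa$.

A step at one scale can test whether the curvature permits the next scale.

**Lemma C.1.** *Let $i\le I$, $\Lambda=\Lambda_i$, $p'\in(0,1)$ and $\zeta>0$. Suppose that the Hessian $H$ at the current point $y$ has $\lambda_{\min}(H)\ge-1/(2\Lambda)$. There is a test that uses $J=O(\log(2D\kappa/p'))$ successive steps of index $i$, and $O(1)$ further gradients and slots, with the following properties.*

1. *It ends at a point $x$ within $\zeta$ of $y$.*
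2. *It either reports "none", or returns a unit vector $v$, spanned by two slots, with $\langle v,\nabla^2f(x)v\rangle\le-1/(64\Lambda)$.*
3. *If $\lambda_{\min}(H)\le-1/(16\Lambda)$, it reports "none" with probability at most $p'$.*

*Proof.* Store $\nabla f(y)$. Add $\tau\xi$ to the weights, where $\xi$ is uniform on $[-1,1]^D$ and $\tau>0$ is small. Run $J$ steps on $f-\langle\nabla f(y),\cdot\rangle$, ending at $x$. If $\nabla f(x)=\nabla f(y)$, report "none". Otherwise let $v$ be the unit vector along $\nabla f(x)-\nabla f(y)$. Move to $x+\tau v$ and back to compute

$$c=\langle v,\nabla f(x+\tau v)-\nabla f(x)\rangle/\tau.$$

Return $v$ if $c\le-1/(50\Lambda)$, and report "none" otherwise. Since $|c-\langle v,\nabla^2f(x)v\rangle|\le\rho\tau/2$, property 2 holds for small $\tau$.

The tilted gradient at $y+z$ has norm at most $L\|z\|$ and is within $\rho\|z\|^2/2$ of $Hz$. The $J$ steps form a fixed finite sequence of gradient evaluations and linear operations. By induction along this sequence, every point is $y+O(\tau)$, and the run is within $O(\tau^2)$ of the same run on the quadratic with Hessian $H$. The constants depend only on $L,\rho,D,i,k,J$. This gives property 1 for small $\tau$.

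On the quadratic, one step multiplies $z$ by $\pi(H)$, for a fixed polynomial $\pi$. Therefore

$$\nabla f(x)-\nabla f(y)=\tau v_0+O(\tau^2),\qquad v_0=H\pi(H)^J\xi.$$

For an eigenvalue $\omega$ of $H$, apply Theorem 3.1 to the scalar function $\omega z^2/2$. This gives $|(1+\Lambda\omega)\pi(\omega)-1|\le\eta|\Lambda\omega\pi(\omega)|$. Thus $\pi(\omega)\ne0$, and

$$\big|1/\pi(\omega)-(1+\Lambda\omega)\big|\le\eta|\Lambda\omega|.$$

In particular, $\pi(\omega)\ge1/0.94$ when $-\frac12\le\Lambda\omega\le-\frac1{16}$, and $0<\pi(\omega)\le1/0.968$ when $\Lambda\omega\ge-\frac1{32}$.

Suppose that $H$ has a unit eigenvector $e$ with eigenvalue at most $-1/(16\Lambda)$. Some entry of $e$ has magnitude at least $D^{-1/2}$, so $\langle e,\xi\rangle$ has density at most $\sqrt D/2$. With probability at least $1-p'$, we therefore have $|\langle e,\xi\rangle|\ge p'/\sqrt D$, and then

$$\|v_0\|\ge\frac{p'\,0.94^{-J}}{16\Lambda\sqrt D}.\tag{6}$$

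On this event, the projection of $v_0/\|v_0\|$ onto the eigenspaces with $\Lambda\omega\ge-\frac1{32}$ has norm $\beta\le16\Lambda LD\cdot0.98^J/p'$. Choose $J$ so that $\beta^2\le1/(200(1+\Lambda L))$. The Rayleigh quotient of $v_0$ is then at most

$$-\frac{1-\beta^2}{32\Lambda}+L\beta^2\le-\frac1{40\Lambda}.$$

By (6), $c$ differs from this quotient by $O(\tau)$, uniformly in $f$. Property 3 follows once $\tau$ is below a threshold that depends only on the stated parameters. ∎

*Proof of Theorem 3.3.* Put

$$r=\frac1{50\rho\Lambda_I},\qquad B=4\cdot16^{\lceil I/k\rceil},\qquad r'=\frac r{BI},\qquad\Gamma=\frac{r'^2}{8\Lambda_I}.$$

We run at most $n=1+\lfloor2\Delta/\Gamma\rfloor$ phases, with $p'=p/(n(I+1))$. We show that each phase either stops at a valid output or lowers $f$ by at least $\Gamma/2$. The latter cannot happen $n$ times.

Each phase starts with $f-\inf f\le\Delta$, and hence with $\|\nabla f\|\le\sqrt{2L\Delta}$. Choose $\zeta\le1/(16\rho\Lambda_I)$ so small that a displacement of $(I+1)\zeta$ from such a point raises $f$ by at most $\Gamma/2$. It then suffices to find a decrease of $\Gamma$ after the tests.

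**Stage 1: curvature.** Run the test for $i=0,\dots,I$, until it returns a vector. Its hypothesis holds for $i=0$, because $\Lambda_0L=1/8$.

Suppose that test $i$ reports "none" and the failure in property 3 does not occur. Then the new point has

$$\lambda_{\min}\ge-\frac1{16\Lambda_i}-\rho\zeta\ge-\frac1{8\Lambda_i}=-\frac1{2\Lambda_{i+1}},$$

which is the hypothesis of the next test. By a union bound, no failure occurs in any phase with probability at least $1-p$. We work on this event.

If a test returns $v$, move by $\pm rv$, with the sign chosen so that the move has nonpositive inner product with the gradient, and end the phase. Taylor's theorem gives a decrease of at least

$$\frac{r^2}{128\Lambda_I}-\frac{\rho r^3}6\ge\frac{r^2}{256\Lambda_I}\ge\Gamma.$$

**Stage 2: gradient.** Otherwise we are at a point $y$ with $\lambda_{\min}(\nabla^2f(y))\ge-1/(8\Lambda_I)$. For $i=0,1,\dots,I$, check whether

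$$\Lambda_i\|\nabla f(x)\|\le r'.\tag{7}$$

If (7) holds and $i<I$, run a step of index $i$ and continue. If it holds for $i=I$, output $x$. If it fails for some $i\ge1$, end the phase. If it fails for $i=0$, take a gradient step with stepsize $1/L$ and end the phase.

To analyze this stage, we extend $f$ from the ball of radius $r$ about $y$. Let $Q$ be the second-order Taylor polynomial of $f$ at $y$. Let $\chi$ be a radial $C^2$ cutoff with values in $[0,1]$, equal to 1 on the ball and to 0 beyond radius $2r$. The quintic smoothstep gives such a cutoff with $\|\nabla\chi\|\le2/r$ and $\|\nabla^2\chi\|\le6/r^2$. Put $\tilde f=Q+\chi(f-Q)$. The Taylor bounds for $f-Q$ within radius $2r$ give

$$\|\nabla^2\tilde f-\nabla^2f(y)\|\le2\rho r+2\cdot\frac2r\cdot2\rho r^2+\frac6{r^2}\cdot\frac{4\rho r^3}3=18\rho r=\frac{0.36}{\Lambda_I}.$$

Hence $\tilde f\in\mathcal F(2L,\ 1/(2\Lambda_I))$, and Theorem 3.1 applies to it. By (7), each implicit step on $\tilde f$ stays within $Br'$ of its start. All these steps therefore stay within $IBr'=r$ of $y$, where $f$ and $\tilde f$ have the same values and gradients. So the steps on $f$ and on $\tilde f$ coincide, and each satisfies (5).

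There are three ways for the stage to end.

- If (7) fails at $i=0$, the gradient step lowers $f$ by at least $r'^2/(2L\Lambda_0^2)\ge\Gamma$.
- If (7) first fails at $i\ge1$, the preceding step lowered $f$ by at least $\Lambda_{i-1}\|\nabla f(x)\|^2/2\ge r'^2/(8\Lambda_i)\ge\Gamma$. No earlier step raised $f$.
- If the method outputs $x$, then $\|\nabla f(x)\|\le r/\Lambda_I\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\frac1{8\Lambda_I}-\rho r\ge-\sqrt{\rho\epsilon}$.

**Cost.** Summing the geometric series in (4), a phase uses $O(J\kappa^{1/2+8/k})$ gradients. The number of phases is

$$n=O\big(1+\Delta\rho^2\Lambda_I^3B^2I^2\big)=O_k\big(Z\kappa^{5/k}\big),$$

so $J=O_k(\log(2D\kappa Z/p))$. Since $13/k\le\delta$, the stated gradient bound follows. The buffer holds the slots of one step and $O(1)$ others, which is $O_\delta(\log2\kappa)$ in total. ∎
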